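# Online Set Cover with Rated Subsets: A Short Proof by Equal Budgets

Claude

*Autonomous unpublished manuscript*

Keywords: Online Set Cover, Rating, Online Algorithms, Competitive Analysis, Exponential Clocks.

Abstract: In the *Online Set Cover With Rated Subsets* problem (OSC-RS), a subset is paid for once when it is purchased and again for every request it helps to serve. Markarian (2022) gave a randomized $O(\log d\log n)$-competitive algorithm, where $n$ is the number of elements and each element lies in at most $d$ subsets. We give a short, self-contained proof of this theorem. An arriving element hands the same budget to all subsets containing it and then picks one of them by exponential clocks. No auxiliary graph, flows, cuts or repair phase are needed. If each element arrives at most once, as the original analysis assumes, the ratio is at most $2\ln(1+d)(1+\ln\Delta)$, where $\Delta\le n$ is the largest subset size. If elements may arrive any number of times, a modified rounding step gives $6\ln(1+d)(2+\ln\Delta)$. Both bounds hold in expectation against an oblivious adversary.

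## 1 INTRODUCTION

A company that sends service providers to its clients has two kinds of expense. Hiring a provider costs money once, while a poorly rated provider costs reputation on every job. Markarian (2022) modeled this by adding rating costs to the *Online Set Cover* problem (OSC) of Alon et al. (2009), in which elements appear one at a time and must be covered on arrival.

Her main theorem is that the resulting problem has an $O(\log d\log n)$-competitive randomized algorithm. The proof turns the instance into a directed graph and repeatedly increases fractional values on minimum cuts. It then rounds the edges and repairs failures with shortest paths. In this paper, we derive the theorem from three short inequalities about the subsets themselves.

## 2 ONLINE SET COVER WITH RATED SUBSETS (OSC-RS)

A universe of $n$ elements and a family of $m$ subsets are known in advance. Subset $S$ has a *subset cost* $c_S>0$ and a *rating cost* $r_S\ge0$. Each subset has at most $\Delta$ elements, and each element lies in at least one and at most $d$ subsets.

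Requests $t=1,2,\dots$ arrive online, and each is a set of elements. On arrival, a request must be assigned purchased subsets whose union contains it. Purchasing $S$ costs $c_S$, and each request to which $S$ is assigned costs a further $r_S$.

We write Opt for the optimal offline cost. An algorithm is *$\alpha$-competitive* if its expected cost is at most $\alpha\cdot\mathrm{Opt}$ on every request sequence fixed in advance. Logarithms inside $O(\cdot)$ are taken to be at least 1.

### 2.1 Our Contribution

Sections 3–5 give a new proof of Theorem 1 of (Markarian, 2022). Section 5 of that paper assumes that each element arrives once, and our Theorem 1 makes the same assumption.

The original problem statement does not exclude repeated elements, so Section 6 proves the theorem for that reading as well. Section 6 is an extension, and the proof in Sections 3–5 does not use it.

### 2.2 Relationships with Other Problems

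OSC is the case of one-element requests and zero rating costs. With one-element requests and arbitrary rating costs, OSC-RS is a case of *Non-metric Online Facility Location*. Alon et al. (2006) solved that problem by the cut-based method that Markarian (2022) follows. Other closely related results are the following.

– Bhawalkar et al. (2014) introduced *Online Set Cover with Set Requests*, which has multi-element requests and also capacities. For that problem, Buchbinder et al. (2014a) obtain a cost ratio of $O(\log^2m\log(mnT))$ over $T$ requests, given a bound on the optimum and allowing capacity violations.

– Kesselheim et al. (2025) reprove the $O(\log m\log n)$ bound for OSC without a fractional solution. They guess the optimum and reduce to a sequence of budgeted coverage problems.

– Kesselheim et al. (2026) give a short proof of the $O(\log d)$ bound for fractional OSC from the minimax theorem and Doob's inequality. It establishes the existence of an algorithm without constructing one.

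### 2.3 Competitive Ratio

For requests of any size, we prove the following ratios:

– $2\ln(1+d)(1+\ln\Delta)$, if each element arrives at most once.

– $6\ln(1+d)(2+\ln\Delta)$, with no restriction on repetitions.

Since $\Delta\le n$, both are $O(\log d\log n)$. For OSC, a dependence on $\Delta$ in place of $n$ was already known (Berman and DasGupta, 2008).

### 2.4 Algorithmic Techniques

We keep the standard plan of building a fractional solution and rounding it, and we borrow the following tools.

– Weights that are exponential in an accumulated charge come from the online primal-dual method (Buchbinder and Naor, 2009).

– Making an assignment dearer once it catches up with the purchase variable is a familiar treatment of nested constraints; see (Bhawalkar et al., 2014).

– Rounding by exponential clocks is due to Buchbinder et al. (2013). It was applied to online set cover with service costs by Buchbinder et al. (2014b), whose rule we use.

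– Section 6 uses the filtering idea of Lin and Vitter (1992).

The simplification comes from measuring two tables, the *levels* and the *weights*, with the same cost function. Each element then needs a single update, and purchases and ratings are bounded by the same argument. We prove everything that we use.

## 3 REFORMULATION OF OSC-RS INSTANCE

For a table $y=(y_{S,t})$ of nonnegative numbers, indexed by subsets and requests, define

$$\mathrm{cost}_S(y)=c_S\max_t y_{S,t}+r_S\sum_t y_{S,t},\qquad \mathrm{cost}(y)=\sum_S\mathrm{cost}_S(y).$$

If $y$ is the 0/1 table recording which subsets are assigned to which requests, then $\mathrm{cost}(y)$ is the OSC-RS cost of that assignment.

## 4 ONLINE ALGORITHM

The algorithm keeps a table of *levels* $a_{S,t}$, all initially 0. Each level determines a *weight*

$$y_{S,t}=\frac{e^{a_{S,t}}-1}{d}.$$

Each subset $S$ also draws, once, an independent *clock* $Z_S$ with $\Pr[Z_S>z]=e^{-z}$ for $z\ge0$.

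> **Algorithm 1: Online Algorithm for OSC-RS.**
>
> When request $t$ arrives, process its elements $u$ in a fixed order.
>
> **Step 1.** Give every $S\ni u$ the same *budget* $\delta\ge0$. Each such $S$ raises $a_{S,t}$ as far as it can while increasing $\mathrm{cost}_S(a)$ by $\delta$. Use the least $\delta$ that results in $\sum_{S\ni u}y_{S,t}\ge1$.
>
> **Step 2.** Assign to request $t$ the subset $S\ni u$ that minimizes $Z_S/y_{S,t}$, where $Z_S/0=\infty$. Purchase it if necessary.

Step 2 covers $u$, so the solution is always feasible.

In Step 1, raising $a_{S,t}$ costs $r_S$ per unit up to the highest level that $S$ has reached so far, and $c_S+r_S$ per unit beyond it. The new level is therefore a continuous, increasing, unbounded function of $\delta$. Hence the least $\delta$ exists, and

$$\delta>0\quad\Longrightarrow\quad\sum_{S\ni u}y_{S,t}=1\ \text{ at the end of the step.}\tag{1}$$

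Step 1 never looks at the clocks, so the levels and weights are deterministic. They never decrease.

## 5 COMPETITIVE ANALYSIS

Let $\lambda=\ln(1+d)$, and let $D$ be the sum of the values $\delta$, one for each execution of Step 1. We compare $D$ with Opt, then the cost of the final weights with $D$, and finally the algorithm with the weights.

**Step 1 - Analysis.** This part holds whether or not elements repeat.

**Observation 1.** *No level exceeds $\lambda$.*

*Proof.* If $\delta>0$, then by (1) the updated weights are at most 1, so their levels are at most $\lambda$. If $\delta=0$, no subset exceeds its previous highest level, because $c_S>0$. □

**Lemma 1.** $D\le\lambda\cdot\mathrm{Opt}$.

*Proof.* Charge the budget $\delta$ of element $u$ in request $t$ to a subset $S\ni u$ that the optimum assigns to $t$. This charge equals $c_S$ times the increase of the highest level of $S$, plus $r_S$ times the increase of $a_{S,t}$. By Observation 1, each of these quantities grows by at most $\lambda$ over the whole run. So a subset that the optimum assigns to $\ell\ge1$ requests is charged at most $\lambda(c_S+\ell r_S)$, which is $\lambda$ times what the optimum pays for it. □

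**Lemma 2.** *The final weights satisfy* $\mathrm{cost}(y)\le2D$.

*Proof.* Suppose a step with budget $\delta$ raises $a_{S,t}$ to $h$. Both $a_{S,t}$ and, if it moves, the highest level of $S$ move within $[0,h]$. On that interval the map from levels to weights is increasing, with slope at most $e^h/d=y_{S,t}+1/d$, where $y_{S,t}$ is the new weight. So $\mathrm{cost}_S(y)$ grows by at most $(y_{S,t}+1/d)\,\delta$. By (1), the sum of these bounds over the at most $d$ subsets containing $u$ is at most $2\delta$. □

**Step 2 - Analysis.** One estimate covers both purchases and ratings.

**Lemma 3.** *If each element arrives at most once, the expected cost of Algorithm 1 is at most $(1+\ln\Delta)\,\mathrm{cost}(y)$.*

*Proof.* Fix a subset $S$ and a nonempty collection $I$ of requests, and let $v$ be the final value of $\max_{t\in I}y_{S,t}$. We claim that

$$\Pr[S\text{ is assigned to some request in }I]\le(1+\ln\Delta)\,v.\tag{2}$$

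If $S$ is chosen for a request in $I$ with ratio $Z_S/y_{S,t}\le\ln\Delta$, then $Z_S\le v\ln\Delta$. This has probability at most $v\ln\Delta$.

For larger ratios, consider one element $u\in S$ of a request $t\in I$. In its Step 2, the competing ratios are independent exponential variables. Their rates are the current weights, which have some sum $Y\ge1$. So $S$ is chosen with a ratio above $\ln\Delta$ with probability

$$\int_{\ln\Delta}^{\infty}y_{S,t}\,e^{-Yz}\,dz\le\frac v\Delta.$$

There are at most $\Delta$ such arrivals, so (2) follows by a union bound.

Applying (2) to the collection of all requests bounds the expected subset cost of $S$. Applying it to each single request bounds the expected rating costs of $S$. These bounds add up to $(1+\ln\Delta)\,\mathrm{cost}_S(y)$. □

Chaining Lemmas 3, 2 and 1 gives the theorem.

**Theorem 1.** *If each element arrives at most once, Algorithm 1 is $2\ln(1+d)(1+\ln\Delta)$-competitive for OSC-RS. In particular, it is $O(\log d\log n)$-competitive.*

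The budget need not be computed exactly. When $\delta=0$ does not suffice, any $\delta$ that puts the sum of the weights in $[1,2]$ will do, and bisection finds one. Then $\lambda$ becomes $\ln(1+2d)$, the factor 2 in Lemma 2 becomes 3, and the rounding arguments are unchanged.

## 6 REPEATED ELEMENTS

Only the union bound in Lemma 3 used the assumption that elements arrive once. To remove it, we keep Step 1 and let each element hold a purchased subset in *reserve*.

Let $L=3\ln\Delta$, and let $x_S$ be the current value of $\max_t y_{S,t}$. For an element $u$, list the subsets containing it as $S_1,S_2,\dots$ in a fixed order of nondecreasing rating cost. Put $M(j)=x_{S_1}+\dots+x_{S_j}$, with $M(0)=0$. Element $u$ stores an index $j$ and a reserve among $S_1,\dots,S_j$.

> **Algorithm 2: Online Algorithm for OSC-RS with Repeated Elements.**
>
> For each element $u$ of request $t$, run Step 1 and then do the following.
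>
> **Step 2a.** If this is the first arrival of $u$, or if $M(j-1)\ge2/3$, *renew* the reserve:
>
> – Reset $j$ to the least index with $M(j)\ge1/3$.
>
> – As the reserve, take a subset $S$ among $S_1,\dots,S_j$ with $Z_S\le Lx_S$. If there is none, take the one of least subset cost and call the renewal *forced*.
>
> – Purchase the reserve if necessary.
>
> **Step 2b.** If some $S\ni u$ has $Z_S\le Ly_{S,t}$, assign one such subset to $t$, purchasing it if necessary. Otherwise assign the reserve.

The index in Step 2a exists because Step 1 leaves total weight at least 1 on the subsets containing $u$. The indices and the renewal times depend only on the weights, so they are deterministic.

**Lemma 4.** *The expected cost of Algorithm 2 is at most $(L+6)\,\mathrm{cost}(y)$.*

*Proof.* Every payment falls into one of three groups.

*Subsets that pass a clock test.* Purchasing $S$ in this way requires $Z_S\le Lx_S$, and assigning it to $t$ in this way requires $Z_S\le Ly_{S,t}$. Since weights only grow and $\Pr[Z_S\le z]\le z$, the expected cost of this group is at most $L\cdot\mathrm{cost}(y)$.

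*Rating costs of reserves.* After Step 2a we have $M(j-1)<2/3$. So $S_j,S_{j+1},\dots$ carry weight more than $1/3$ in request $t$. Each of them has rating cost at least that of the reserve, which is therefore at most $3\sum_{S\ni u}r_Sy_{S,t}$.

The reserve is assigned with probability $\exp(-L\sum_{S\ni u}y_{S,t})\le1/\Delta$. Now sum over all arrivals. Each pair $(S,t)$ occurs for at most $\Delta$ elements, so the expected cost of this group is at most $3\sum_{S,t}r_Sy_{S,t}$.

*Purchases in forced renewals.* Fix $u$ and put $C_u=\sum_{S\ni u}c_Sx_S$. Consider a renewal that selects index $j$, and let $\gamma$ be the least subset cost among $S_1,\dots,S_j$. The renewal is forced with probability $e^{-LM(j)}\le1/\Delta$, and it then costs at most $\gamma$.

If another renewal of $u$ follows, then $M(j-1)$ rises from below $1/3$ to at least $2/3$ between the two. So $C_u$ rises by at least $\gamma/3$ in that interval. At the last renewal, $C_u\ge\gamma M(j)\ge\gamma/3$. Hence the values $\gamma$ over all renewals of $u$ sum to at most 6 times the final value of $C_u$. Since $\sum_uC_u\le\Delta\sum_Sc_Sx_S$, the expected cost of this group is at most $6\sum_Sc_Sx_S$.

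The last two groups together cost at most $6\,\mathrm{cost}(y)$ in expectation. □

Chaining Lemmas 4, 2 and 1 gives the unrestricted statement.

**Theorem 2.** *On arbitrary request sequences, Algorithm 2 is $6\ln(1+d)(2+\ln\Delta)$-competitive for OSC-RS. In particular, it is $O(\log d\log n)$-competitive, however many requests arrive.*

## 7 CONCLUDING THOUGHTS

The two logarithms in the ratio have separate sources. The factor $\ln(1+d)$ is the level at which one subset has enough weight to cover an element alone. The factor $1+\ln\Delta$ pays for a union bound over the elements of one subset. The proof of Theorem 1 needs no separate argument for rating costs, because they are part of the function by which budgets are spent.

Markarian (2022) also proposes ratings that change over time. Lemmas 1–3 carry over if $r_S$ is replaced by a cost $r_{S,t}$ revealed with request $t$, so Theorem 1 holds in that model too. Our proof of Theorem 2 does not carry over, since it relies on a fixed ordering of the subsets by rating.
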